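\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An elementary proof of the trace inequality\\ for quantum covering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Gao, Hirche, Huang, and Liu bounded $\Tr[A(\log(A+B)-\log B)]$ by two R\'enyi
quantities of order $1+s$, where $0<s\le 1$ and $A,B$ are positive trace-class operators
with $\supp A\subseteq\supp B$. We give a short, self-contained proof of both bounds, with
the same constants. The first follows from a resolvent identity and the scalar Young
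inequality. The second rests on the Lieb--Thirring trace inequality, which we prove by one
application of the scalar Cauchy--Schwarz inequality. The argument works directly on any
separable Hilbert space, without the operator layer cake theorem, an operator change of
variables, or finite-rank approximation.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

One-shot error bounds in quantum information theory often depend on whether a scalar
inequality survives for noncommuting operators. For covering-type problems, the scalar
inequality in question bounds $\log(1+x)$ by a multiple of $x^s$. Its operator version was
found by Cheng, Gao, Hirche, Huang, and Liu \cite[Theorem~1]{CGHHL}. For positive
semi-definite trace-class operators $A,B$ with $\supp A\subseteq\supp B$, and for
$s\in(0,1]$, it reads
\begin{align}
\Tr\left[A\left(\log(A+B)-\log B\right)\right]
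&\le c_s\int_0^\infty \Tr\left[\left(A(B+t\I)^{-1}\right)^{1+s}\right]\dd t
\label{eq:first}\\
&\le \frac{c_s}{s}\Tr\left[\left(B^{-\frac{s}{2(1+s)}}AB^{-\frac{s}{2(1+s)}}\right)^{1+s}\right],
\label{eq:second}
\end{align}
where $c_s=s^s(1-s)^{1-s}$ and $c_1=1$. The integral in \eqref{eq:first} defines the
R\'enyi divergence studied in \cite{HT24,BHT25,LHC25}, and the trace in \eqref{eq:second}
defines the sandwiched R\'enyi divergence \cite{MDS13,WWY14}. In \cite{CGHHL} these bounds
yield dimension-free estimates for soft covering, privacy amplification, convex splitting,
decoupling, and channel simulation.

The original proof has four ingredients: the operator layer cake theorem, an operator change
of variables (both from \cite{CL25}), the Araki--Lieb--Thirring inequality
\cite{LT76,Ara90}, and finite-rank approximation of all three quantities. Since then, Gour
\cite{Gou26} has determined the optimal constant in finite dimensions, starting from the
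layer cake representation. A version with that constant on separable spaces appears in
\cite{Yam26}, and a semifinite version of \eqref{eq:first}--\eqref{eq:second} in
\cite{LQZ26}. The shortest earlier route that we know uses the eigenvalue-counting argument
of Yoeli and Gour \cite{YG26} (see also \cite{Fre26}), which makes the layer cake
representations elementary for matrices. That route still needs the
Araki--Lieb--Thirring inequality and the passage to infinite dimensions.

In this paper, we prove \eqref{eq:first} and \eqref{eq:second} from the spectral theorem
and scalar calculus. The proof is simpler in three respects:
\begin{enumerate}
\item No layer cake representation, eigenvalue counting, or operator derivative occurs.
With $X_t=(B+t\I)^{-1/2}A(B+t\I)^{-1/2}$, the left-hand side of \eqref{eq:first} equals
$\int_0^\infty\Tr[X_t^2(\I+X_t)^{-1}]\dd t$. Thus \eqref{eq:first} is the scalar bound
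$x^2/(1+x)\le c_sx^{1+s}$, applied to the eigenvalues of $X_t$.
\item No trace inequality is quoted. The case of the Araki--Lieb--Thirring inequality needed
for \eqref{eq:second} is proved by one Cauchy--Schwarz inequality on $(0,\infty)$.
\item There is no approximation step. Sums and integrals are exchanged by Tonelli's theorem,
so one calculation covers finite and infinite dimensions. The assumption in \cite{CGHHL}
that the left-hand side is finite is not needed.
\end{enumerate}

Several ideas come from earlier work. The use of Young's inequality is that of
\cite{CGHHL}, and the reduction of \eqref{eq:second} to the Lieb--Thirring inequality is
that of \cite{BHT25,LHC25}. For matrices, the identity in item~(1) can also be obtained by
symmetrizing Frenkel's common-shift formula \cite{Fre23}, \cite[Eq.~(4)]{YG26}. The argument
in item~(2) adapts the quadratic interpolation method that Pusz and Woronowicz \cite{PW75},
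Uhlmann \cite{Uhl77}, and Kosaki \cite{Kos82} developed and that underlies real-variable
proofs of Lieb's concavity theorem \cite{Lie73}. None of these results is assumed below.

Section~\ref{sec:main} contains the whole proof. The rest is supplementary:
Section~\ref{sec:application} recovers Gour's constant from the same identity, and
Appendix~\ref{sec:lemma} compares the usual meanings of the left-hand side in infinite
dimensions.

\section{Main Result: A Direct Proof of the Trace Inequality}\label{sec:main}

We first recall what the three quantities mean when $B^{-1}$ is unbounded. After restricting
to $\supp B$, both $B$ and $A+B$ are injective. Choose orthonormal eigenbases
\[
(A+B)u_i=\lambda_iu_i,\qquad Bv_j=\mu_jv_j,\qquad \lambda_i,\mu_j>0 .
\]
As in \cite{CGHHL}, the left-hand side of \eqref{eq:first} is $D(A+B\|B)+D(B\|A+B)$, where
$D$ is Lindblad's relative entropy \cite{Lin73}. Written out, this is the series of
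nonnegative terms
\begin{equation}\label{eq:L}
L:=\sum_{i,j}(\lambda_i-\mu_j)(\log\lambda_i-\log\mu_j)\,|\langle u_i,v_j\rangle|^2 ,
\end{equation}
which for matrices is just the expansion of the trace. The operator $A(B+t\I)^{-1}$ is
similar to the positive trace-class operator
\[
X_t:=(B+t\I)^{-1/2}A(B+t\I)^{-1/2},\qquad t>0,
\]
so the integrand in \eqref{eq:first} is $\Tr[X_t^{1+s}]$. Finally, following \cite{Mos23},
the trace in \eqref{eq:second} is
\begin{equation}\label{eq:Y}
\widetilde Q_{1+s}(A\|B):=\Tr[Y^{1+s}],\qquad\text{where}\quad
A=B^{\frac{s}{2(1+s)}}\,Y\,B^{\frac{s}{2(1+s)}},
\end{equation}
and it is $+\infty$ if no bounded $Y\ge0$ satisfies this equation.

\begin{theo}[{\cite[Theorem~1]{CGHHL}}]\label{theo:main}
On a separable Hilbert space, let $A,B\ge0$ be trace class with $\supp A\subseteq\supp B$.
For every $s\in(0,1]$, the following holds in $[0,\infty]$:
\[
\Tr\left[A\left(\log(A+B)-\log B\right)\right]
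\le c_s\int_0^\infty\Tr\left[X_t^{1+s}\right]\dd t
\le\frac{c_s}{s}\,\widetilde Q_{1+s}(A\|B).
\]
\end{theo}

\begin{proof}
We have
\begin{align}
L&\overset{\textnormal{(a)}}{=}\int_0^\infty\sum_{i,j}
\frac{|\langle u_i,Av_j\rangle|^2}{(\lambda_i+t)(\mu_j+t)}\dd t
=\int_0^\infty\Tr\left[A(A+B+t\I)^{-1}A(B+t\I)^{-1}\right]\dd t\notag\\
&\overset{\textnormal{(b)}}{=}\int_0^\infty\Tr\left[X_t^2(\I+X_t)^{-1}\right]\dd t .
\label{eq:identity}
\end{align}
Step (a) uses Tonelli's theorem together with
\[
\log\lambda-\log\mu=\int_0^\infty\frac{\lambda-\mu}{(\lambda+t)(\mu+t)}\dd t,
\qquad
\langle u_i,Av_j\rangle=(\lambda_i-\mu_j)\langle u_i,v_j\rangle .
\]
Step (b) uses $A+B+t\I=(B+t\I)^{1/2}(\I+X_t)(B+t\I)^{1/2}$ and cyclicity of the trace.

For $x\ge0$ and $s<1$, Young's inequality gives
$1+x=s\cdot\frac1s+(1-s)\cdot\frac{x}{1-s}\ge x^{1-s}/c_s$. Hence
\[
\frac{x^2}{1+x}\le c_s\,x^{1+s},
\]
which is also true for $s=1$. Applying this to the eigenvalues of $X_t$ in
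\eqref{eq:identity} proves the first inequality.

For the second, we may assume that $Y$ in \eqref{eq:Y} exists and $\Tr[Y^{1+s}]<\infty$.
Then $X_t=C_tYC_t$ with $C_t=B^{\frac{s}{2(1+s)}}(B+t\I)^{-1/2}\ge0$. By
Theorem~\ref{theo:LT} below with $\alpha=1+s$,
\[
\int_0^\infty\Tr\left[X_t^{1+s}\right]\dd t
\le\int_0^\infty\Tr\left[Y^{1+s}C_t^{2(1+s)}\right]\dd t
=\sum_j\langle v_j,Y^{1+s}v_j\rangle\int_0^\infty\frac{\mu_j^s}{(\mu_j+t)^{1+s}}\dd t
=\frac1s\Tr\left[Y^{1+s}\right].\qedhere
\]
\end{proof}

\begin{theo}[Lieb--Thirring inequality \cite{LT76}]\label{theo:LT}
Let $\alpha>1$, and let $C,Y\ge0$ be bounded operators on a separable Hilbert space with
$\Tr[Y^\alpha]<\infty$. Then $\Tr[(CYC)^\alpha]\le\Tr[Y^\alpha C^{2\alpha}]$.
\end{theo}

\begin{proof}
Define the finite positive constants
\[
a=\int_0^\infty\frac{\mathrm{d}w}{(1+w^\alpha)^2},\qquad
b=\int_0^\infty\frac{w^\alpha\dd w}{(1+w^\alpha)^2},\qquad
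\kappa=a+b=\int_0^\infty\frac{\mathrm{d}w}{1+w^\alpha},
\]
and put $K_r=C^{2\alpha-1}(C^{2\alpha}+r^\alpha\I)^{-1}$ for $r>0$. Substituting $r=c^2w$ at
each spectral value $c>0$ of $C$, and noting that $K_r$ vanishes on $\ker C$, we obtain the
weak integrals
\begin{equation}\label{eq:K}
\int_0^\infty K_r\dd r=\kappa\,C,\qquad
\int_0^\infty K_r^2\dd r\le a\,\I,\qquad
\int_0^\infty r^\alpha K_r^2\dd r=b\,C^{2\alpha}.
\end{equation}
For vectors $e,f$ and numbers $x,y>0$, the first of these and the Cauchy--Schwarz inequality
give
\[
\kappa^2|\langle e,Cf\rangle|^2
\le\int_0^\infty\frac{\mathrm{d}r}{x^\alpha+r^\alpha y^\alpha}\cdot
\int_0^\infty(x^\alpha+r^\alpha y^\alpha)\,|\langle e,K_rf\rangle|^2\dd r .
\]
The first factor equals $\kappa/(x^{\alpha-1}y)$, by the substitution $r=xw/y$. Therefore
\begin{equation}\label{eq:CS}
\kappa\,x^{\alpha-1}y\,|\langle e,Cf\rangle|^2
\le\int_0^\infty(x^\alpha+r^\alpha y^\alpha)\,|\langle e,K_rf\rangle|^2\dd r ,
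\end{equation}
and this is trivially true when $xy=0$.

Let $X=CYC$. Since the Schatten class is an ideal, $\Tr[X^\alpha]<\infty$. Take orthonormal
eigenbases $Xe_i=x_ie_i$ and $Yf_j=y_jf_j$, and sum \eqref{eq:CS} over all pairs
$(x_i,e_i)$, $(y_j,f_j)$. On the left,
$\sum_jy_j|\langle e_i,Cf_j\rangle|^2=\langle e_i,CYCe_i\rangle=x_i$. On the right, use
Parseval's identity and then \eqref{eq:K}. The result is
\[
(a+b)\Tr[X^\alpha]
\le\sum_ix_i^\alpha\int_0^\infty\|K_re_i\|^2\dd r
+\sum_jy_j^\alpha\int_0^\infty r^\alpha\|K_rf_j\|^2\dd r
\le a\Tr[X^\alpha]+b\Tr[Y^\alpha C^{2\alpha}].
\]
Subtract $a\Tr[X^\alpha]$ and divide by $b$.
\end{proof}

\begin{remark}
The choice of $K_r$ is dictated by the commuting case. There $x=c^2y$, and the
Cauchy--Schwarz step is an equality exactly when the scalar $K_r$ is proportional to
$(c^{2\alpha}+r^\alpha)^{-1}$ as a function of $r$.
\end{remark}

\section{Application: The Optimal Constant}\label{sec:application}

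The covering estimates of \cite{CGHHL} use only the statement of Theorem~\ref{theo:main},
so we do not repeat them. We show instead that \eqref{eq:identity} also leads quickly to the
improved constant
\[
G_s:=\sup_{x>0}\frac{\log(1+x)}{x^s}\le\frac{c_s}{s}.
\]
The result is due to Gour \cite[Theorem~1]{Gou26} for matrices; see \cite{Yam26} for
separable spaces. The counting step below is the Birman--Schwinger argument of
\cite[Proposition~3]{YG26}, and the measure $\nu$ is the one used in \cite{LHC25,Gou26}.

\begin{prop}\label{prop:optimal}
Under the assumptions of Theorem~\ref{theo:main},
\[
\Tr\left[A\left(\log(A+B)-\log B\right)\right]
\le sG_s\int_0^\infty\Tr\left[X_t^{1+s}\right]\dd t
\le G_s\,\widetilde Q_{1+s}(A\|B).
\]
\end{prop}

One-dimensional examples show that $G_s$ cannot be lowered.

\begin{proof}
Only the first inequality needs proof, and we may assume that the integral is finite. For a
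compact self-adjoint $T$ and $r>0$, let $n(T,r)$ count the eigenvalues of $T$ above $r$.
This is the largest dimension of a subspace on which $T-r\I$ is positive definite. Since
\[
A-rB-rt\I=(B+t\I)^{1/2}(X_t-r\I)(B+t\I)^{1/2},
\]
we have $n(X_t,r)=n(A-rB,rt)$. Hence $\int_0^\infty n(X_t,r)\dd t=E(r)/r$, where
$E(r):=\Tr[(A-rB)_+]$. For nondecreasing $f\in C^1[0,\infty)$ with $f(0)=0$, Tonelli's
theorem now gives
\begin{equation}\label{eq:count}
\int_0^\infty\Tr[f(X_t)]\dd t=\int_0^\infty\frac{f'(r)}{r}\,E(r)\dd r .
\end{equation}

The function $E(r)=\max_{0\le P\le\I}\Tr[P(A-rB)]$ is convex and nonincreasing. It tends to
$0$ at infinity, because \eqref{eq:count} is finite for $f(r)=r^{1+s}$. Thus
$E(r)=\int(x-r)_+\dd\nu(x)$ for the positive measure $\nu=E''$ on $(0,\infty)$. By Taylor's
formula, \eqref{eq:count} equals $\int F\dd\nu$, where $F''(r)=f'(r)/r$ and $F(0)=F'(0)=0$.

For $f(r)=r^2/(1+r)$ we get $F(x)=x\log(1+x)$, and for $f(r)=sr^{1+s}$ we get
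$F(x)=x^{1+s}$. So, by \eqref{eq:identity},
\[
L=\int x\log(1+x)\dd\nu(x)\le G_s\int x^{1+s}\dd\nu(x)
=sG_s\int_0^\infty\Tr\left[X_t^{1+s}\right]\dd t.\qedhere
\]
\end{proof}

\appendix

\section{An Auxiliary Lemma}\label{sec:lemma}

The following lemma is not used above. It shows that Theorem~\ref{theo:main} also holds
under two other common readings of its left-hand side.

\begin{lemm}[Regularized logarithms]
Under the assumptions of Theorem~\ref{theo:main}, the quantity $L$ in \eqref{eq:L} satisfies
\[
L=\lim_{\varepsilon\searrow0}
\Tr\left[A\left(\log(A+B+\varepsilon\I)-\log(B+\varepsilon\I)\right)\right].
\]
If $\Tr[A\log B]$ is finite, then $L=\Tr[A\log(A+B)]-\Tr[A\log B]$.
\end{lemm}

\begin{proof}
The logarithms are bounded for $\varepsilon>0$, and
$\sum_{i,j}(\lambda_i+\mu_j)|\langle u_i,v_j\rangle|^2=\Tr[A+2B]<\infty$. Expanding in the
two eigenbases, the regularized trace is therefore the absolutely convergent series
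\[
\sum_{i,j}(\lambda_i-\mu_j)\log\frac{\lambda_i+\varepsilon}{\mu_j+\varepsilon}\,
|\langle u_i,v_j\rangle|^2 .
\]
Its terms are nonnegative and increase to those of \eqref{eq:L} as $\varepsilon\searrow0$,
which proves the first claim. For the second, apply monotone convergence separately to
$\Tr[A\log(A+B+\varepsilon\I)]$ and $\Tr[A\log(B+\varepsilon\I)]$.
\end{proof}

\end{document}
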